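# Which covariance changes does a fully functional test miss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully functional change point tests are applied to fMRI data because, unlike tests based on a few principal components, they are expected to see every change in the covariance. We ask which changes they miss when the effective rank $r$ of the images grows with the length $n$ of the scan. For weakly dependent functional time series with an arbitrary spectrum, we derive the detectability condition of the block bootstrap CUSUM test. It turns out to be one-sided. For instance, a doubling of the covariance of independent Gaussian images after the first quarter of the scan is detected if $\lim r/n<1/4$, but drives the $p$-value to one if $\lim r/n>1/4$. Under the null hypothesis we give a necessary and sufficient condition for the validity of the bootstrap. For large rank, the $p$-value converges to an explicit constant determined by the autocorrelation and the block length.

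**Keywords:** Change point analysis, covariance change, functional time series, block bootstrap, effective rank, resting state fMRI

## 1 Introduction

A resting state fMRI scan consists of a few hundred images with about $10^5$ voxels each. Connectivity analyses presuppose that the covariance of these images is constant in time. Building on the mean change procedure of [1], Stoehr, Aston and Kirch [13] test this assumption by applying CUSUM statistics to products of principal component scores. They show that a projection misses changes orthogonal to it, and therefore propose statistics that use all score products. Critical values come from a circular block bootstrap, after a separate estimated change has been removed from each product. Their application involves about $10^4$ products, $n=225$ time points and the block length $K=6\approx n^{1/3}$.

With so many more products than blocks, it is natural to ask whether the fully functional test has blind spots of its own. We show that it does. A covariance change also changes the variance of the score products, and this enters the test with a sign that depends on the location of the change. If the effective rank is of order $n$, this effect can outweigh the signal however large the change is.

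Fully functional tests have been studied for the mean in [2, 6, 11] and for the covariance in [5, 12]. The closest result is due to Sharipov and Wendler [12], who prove the validity of a block bootstrap for the statistic considered here. These papers keep the noise distribution fixed as $n\to\infty$, so that the effects described below vanish. In high-dimensional statistics, squared norms are usually recentered or replaced by $U$-statistics [4, 9, 15], which leaves open what the functional procedures do.

Three mechanisms in our analysis are known in simpler settings. Pooled resampling fails for unequal variances and sample sizes [10], the Hilbert–Schmidt norm of a sample covariance is inflated [3], and block variances have a bias of order $1/K$ [8]. The proofs also use the coupling technique of Wu [16] and a Lindeberg argument of the kind used in [14]. Our contribution is the resulting description of level and power, with exact constants and without any condition on the eigenvalues or the dimension.

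Sections 2.1 and 2.2 introduce the model and the procedure. The main results are stated in Section 2.3 for the basis-free statistic in Remark 1 of [13]. Section 2.4 transfers the loss of power to the two statistics that [13] builds from estimated scores. All proofs are given in the supplementary material.

## 2 Fully functional tests for data of large effective rank

### 2.1 Change point model

We observe $X_t=\mu+Y_t\in L^2(\mathcal Z)$, $1\le t\le n$, where
$$Y_t=Y_t^{(1)}1_{\{t\le\theta n\}}+Y_t^{(2)}1_{\{t>\theta n\}},\qquad Y_t^{(a)}=f_a(\varepsilon_t,\varepsilon_{t-1},\dots).$$
The $\varepsilon_t$ are i.i.d., $\theta\in(0,1)$ is fixed, and $Y_t^{(a)}$ is centered with covariance kernel $c_a$. The change is $\delta=c_2-c_1$, and the null hypothesis $H_0$ is $f_1=f_2$. The set $\mathcal Z$ and all distributions may depend on $n$.

Let $\mathcal H$ be the Hilbert space of symmetric square integrable kernels. Put
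$$Q_t^{(a)}=Y_t^{(a)}\otimes Y_t^{(a)}-c_a,\qquad \Gamma_a(h)=\operatorname E Q_0^{(a)}\otimes Q_h^{(a)},\qquad \Sigma_a=\sum_{h\in\mathbb Z}\Gamma_a(h),$$
where the series is assumed to converge in trace norm. With $\Sigma=\theta\Sigma_1+(1-\theta)\Sigma_2\neq0$, define
$$\tau_a=\operatorname{tr}\Sigma_a,\quad \tau=\operatorname{tr}\Sigma,\quad \sigma=\|\Sigma\|_{HS},\quad \kappa=\frac1\tau\sum_h|h|\operatorname{tr}\big(\theta\Gamma_1(h)+(1-\theta)\Gamma_2(h)\big).$$
We call $\mathfrak d_n=\tau^2/\sigma^2$ the *effective number of score products*.

Let $Y_0^{(a,j)}$ and $Q_0^{(a,j)}$ be obtained by replacing $\varepsilon_{-j},\varepsilon_{-j-1},\dots$ with independent copies, and let $\|\cdot\|_p$ denote the $L^p(P)$-norm.

**Assumption 1.** There are constants $C_0$ and $\varrho\in(0,1)$ such that for all $n$, $a\in\{1,2\}$, $j\ge0$ and $x\in\mathcal H$,
$$\big\|\langle Q_0^{(a)}-Q_0^{(a,j)},x\rangle\big\|_8\le C_0\varrho^j\langle\Sigma x,x\rangle^{1/2},\qquad \big\|Y_0^{(a)}-Y_0^{(a,j)}\big\|_4\le C_0\varrho^j\tau^{1/4}.$$

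This is a dimension-free form of $m$-approximability. It requires neither Gaussianity nor separability.

### 2.2 Test statistics and resampling procedure

Let $\hat Y_t$ be $X_t-\overline X_n$, or the least squares residual from a polynomial trend of fixed degree. Put $\hat q_t=\hat Y_t\otimes\hat Y_t$, $\hat c_n=n^{-1}\sum_t\hat q_t$ and $S_k=n^{-1/2}\sum_{t\le k}(\hat q_t-\hat c_n)$. We write $\Omega_n$ for either of the statistics
$$\frac1n\sum_{k=1}^n\|S_k\|^2\qquad\text{and}\qquad\frac1{n^2}\sum_{1\le k_1<k_2\le n}\|S_{k_2}-S_{k_1}\|^2,$$
which are designed for at most one change (AMOC) and for an epidemic change, respectively.

Fix $\epsilon>0$ and view $\{1,\dots,n\}$ as a circle. An arc is *admissible* if it has the form $\{1,\dots,k\}$ or $\{k+1,\dots,n\}$, or has at least $\epsilon n$ elements. Let $(e_i)$ be an orthonormal basis of $\mathcal H$. For each $i$, we partition the circle into one or two admissible arcs and subtract from $\langle\hat q_t,e_i\rangle$ its mean on each arc. This defines residuals $\tilde q_t\in\mathcal H$. The basis and the partitions may depend on the data in any measurable way. In particular, the componentwise correction of [13] is covered, with ordinary or separable principal components.

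The bootstrap sample $q_1^*,\dots,q_n^*$ is obtained by joining blocks $(\tilde q_{U_j+1},\dots,\tilde q_{U_j+K})$ with independent uniform starting points $U_j$ on the circle. We assume $n^\epsilon\le K\le n^{1-\epsilon}$. The resulting statistic is $\Omega_n^*$, its upper $\alpha$-quantile is $\Omega^*_{n,\alpha}$, and the $p$-value is $\hat p_n=P^*(\Omega_n^*\ge\Omega_n)$.

### 2.3 Statistical properties

The results involve a signal $A_n$, a shift $b_n$ and two constants.

| | AMOC statistic | Epidemic statistic |
|---|---|---|
| $A_n$ | $\frac13\theta^2(1-\theta)^2\,n\lVert\delta\rVert^2$ | $\frac1{12}\theta^2(1-\theta)^2\,n\lVert\delta\rVert^2$ |
| $b_n$ | $\frac{\kappa\tau}{6K}+\frac16\theta(1-\theta)(2\theta-1)(\tau_2-\tau_1)$ | $\frac{\kappa\tau}{12K}$ |
| $w_1,\ w_2$ | $1/6,\ 1/45$ | $1/12,\ 1/360$ |

Furthermore, let
$$\nu_n=\sigma+\tau\sqrt{K/n},\qquad s_n^2=w_2\,\frac{2K}{3n}\,\tau^2,\qquad \mathcal W_n=\sum_l\sigma_l\,\mathcal C_l .$$
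Here the $\sigma_l$ are the eigenvalues of $\Sigma$. The $\mathcal C_l$ are independent copies of $\int B^2$, respectively $\int(B-\int B)^2$, for a Brownian bridge $B$, and have mean $w_1$ and variance $w_2$. Let $G$ be an independent standard normal variable with distribution function $\Phi$.

#### Behavior under the null hypothesis

**Theorem 1.** Let Assumption 1 and $H_0$ hold.

a) The Lévy distance between the laws of $\Omega_n/\nu_n$ and $\mathcal W_n/\nu_n$ tends to zero, whereas
$$\sup_x\big|P^*(\Omega_n^*\le x)-P(\mathcal W_n-b_n+s_nG\le x)\big|\overset P\to0 .$$

b) The $p$-value is asymptotically uniform if and only if
$$\mathfrak d_nK/n\to0\qquad\text{and}\qquad\kappa^2\mathfrak d_n/K^2\to0 .$$

c) If $\mathfrak d_nK/n\to\infty$, then for the AMOC statistic
$$\hat p_n=\Phi\Big(-\kappa\sqrt{\tfrac{15\,n}{8K^3}}\Big)+o_P(1).$$
For the epidemic statistic the same holds with $4$ in place of $8$.

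Thus, once there are effectively many more products than blocks, the $p$-value measures autocorrelation. The usual order $K\asymp n^{1/3}$ is exactly the one at which a nonzero $\kappa$ gives a limit other than $0$, $1/2$ or $1$.

**Example 1 (Autoregressive noise).** Let $Y_t$ be a stationary Gaussian AR(1) series with a fixed scalar coefficient $\rho\in(-1,1)$. Its covariance $c$ is arbitrary, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and effective rank $r=(\operatorname{tr}c)^2/\|c\|^2$. Then $\Gamma(h)=\rho^{2|h|}\Gamma(0)$, and $\Gamma(0)$ has the eigenvalues $2\lambda_l\lambda_{l'}$, $l\le l'$. Hence
$$\tau=\frac{1+\rho^2}{1-\rho^2}(r+1)\|c\|^2,\qquad\sigma\asymp\|c\|^2,\qquad\mathfrak d_n\asymp r^2,\qquad\kappa=\frac{2\rho^2}{1-\rho^4}.$$
The two differences in Assumption 1 have second moments at most $4\rho^{2j}\langle\Gamma(0)x,x\rangle$ and $2\rho^{2j}\operatorname{tr}c$. The assumption therefore holds by the equivalence of moments for Gaussian polynomials.

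For $\rho\ne0$, a valid block length exists if and only if $r=o(n^{1/3})$. If instead $r/n^{1/3}\to\infty$ and $K\sim n^{1/3}$, the size of the AMOC test at the nominal level $5\%$ tends to $0$ for $|\rho|<\rho_0$ and to $1$ for $|\rho|>\rho_0$, where $\rho_0\approx0.685$. For the epidemic test, $\rho_0\approx0.606$.

#### Behavior under the alternative hypothesis

The next theorem is the fully functional counterpart of the detectability condition for projections in [13].

**Theorem 2.** Let Assumption 1 hold.

a) For every $\alpha\in(0,1)$,
$$\Omega_n-\Omega_{n,\alpha}^*=A_n+b_n+O_P\big(\nu_n+\sqrt{A_n\nu_n}\big)+o_P(A_n).$$
Consequently, for any fixed $\iota\in(0,1)$,
$$\frac{(1-\iota)A_n+b_n}{\nu_n}\to\infty\ \Longrightarrow\ \hat p_n\overset P\to0,\qquad\quad\frac{(1+\iota)A_n+b_n}{\nu_n}\to-\infty\ \Longrightarrow\ \hat p_n\overset P\to1 .$$

b) If $\mathfrak d_nK/n\to\infty$, $\tau_2/\tau_1\to1$ and $A_n=O(\nu_n)$, then
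$$\hat p_n=\Phi\big(-(A_n+b_n)/s_n\big)+o_P(1).$$

For the AMOC statistic, the second term of $b_n$ is negative whenever the longer regime is the more variable one. It has no counterpart for a shift in the mean. It also vanishes at $\theta=1/2$, the location used in the simulations of both [12] and [13].

**Example 2 (Proportional change).** Let $Y^{(1)}$ be as in Example 1 and $Y^{(2)}=\sqrt\gamma\,Y^{(1)}$, with fixed $\gamma>1$ and $\theta<1/2$. Then $\delta=(\gamma-1)c$, $\tau_2=\gamma^2\tau_1$ and $\nu_n=o(n\|c\|^2+\tau_1)$. For the AMOC statistic,
$$A_n+b_n=\tfrac16\theta(1-\theta)(\gamma-1)\big[2\theta(1-\theta)(\gamma-1)n\|c\|^2-(1-2\theta)(\gamma+1)\tau_1\big]+o(\tau_1).$$
Hence the power tends to zero at every level if
$$\lim_{n\to\infty}\frac rn>\frac{1-\rho^2}{1+\rho^2}\cdot\frac{2\theta(1-\theta)}{1-2\theta}\cdot\frac{\gamma-1}{\gamma+1},\tag{2.1}$$
and it tends to one under the reverse strict inequality.

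The right-hand side is bounded in $\gamma$. For $\theta=1/4$ and $\lim r/n>3/4$, no increase is detected, whatever its size. Yet the same test applied to a single nondegenerate voxel ($r=1$) is consistent. If (2.1) holds, $K\sim n^{1/3}$ and $|\rho|>0.69$, then with probability tending to one the $5\%$ test rejects the stationary series and accepts the changed one.

The epidemic statistic has $b_n\ge0$ here and is consistent as long as $r=o(n^{3/2}K^{-1/2})$. For $K\sim n^{1/3}$ and $n\ll r\ll n^{4/3}$, it therefore detects a single change that the AMOC statistic misses.

### 2.4 Statistics based on estimated scores

Let $(\hat v_l)$ be the ordinary or the separable principal component basis. The latter consists of tensor products of eigenvectors estimated in each of the three spatial directions. Put $\hat\eta_{tl}=\langle\hat Y_t,\hat v_l\rangle$, and let $\Omega_{ll'}$ be the AMOC statistic of the real series $\hat\eta_{tl}\hat\eta_{tl'}$. The unweighted and weighted statistics of [13] are
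$$\Omega^F=\sum_{l\le l'}\Omega_{ll'},\qquad\Omega^W=\sum_{l\le l'}\frac{\Omega_{ll'}}{\hat s^2+D_{ll'}} .$$
Residuals are formed with one estimated change point per product. The offset $\hat s^2$ is the empirical variance of the residuals of $\hat\eta_{t1}^2$. The quantity $nD_{ll'}$ is the sum of the squared sums of residuals over $\lfloor n/K\rfloor$ disjoint blocks of length $K$. In the bootstrap, $D_{ll'}$ is recomputed while $\hat s^2$ and the basis stay fixed. We denote the $p$-values by $\hat p^F_n$ and $\hat p_n^W$.

**Theorem 3.** Consider the model of Example 2.

a) Let $\mathcal Z$ be a $p_1\times p_2\times p_3$ grid with $p_1+p_2+p_3=O(n)$, and let $n\lambda_1=o(\operatorname{tr}c)$. With the separable basis, $\hat p_n^F\overset P\to1$ for every $\gamma>1$ and $\theta<1/2$.

b) Let $\rho=0$, $\hat Y_t=X_t-\overline X_n$, $r/n\to\infty$, $\theta<1/4$ and $\gamma^2>(3-4\theta)/(1-4\theta)$. With the ordinary basis, $\hat p_n^F\overset P\to1$.

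c) If, in addition to b), $\lambda_2+n^{-1}\operatorname{tr}c=o\big(\lambda_1/(K\log^2n)\big)$, then also $\hat p_n^W\overset P\to1$.

The spectral conditions of c) hold, for example, if $K\sim n^{1/3}$ and $\lambda_1=1$ is followed by $n^2$ eigenvalues equal to $n^{-7/5}$.

## 3 Concluding remarks

Using all score products removes the blind spot of a projection but creates a new one. When the effective rank is comparable to the sample size, the AMOC test can miss early increases of the covariance and, symmetrically, late decreases. The epidemic statistic is free of this asymmetry. For both statistics and autocorrelated data, the bootstrap already loses its validity at effective rank $n^{1/3}$.

These statements are asymptotic, and we have not assessed their accuracy at $n=225$. We have also not analyzed the truncation of small products that [13] uses for computational reasons, so we draw no conclusion about the rejection rates reported there. For $\Omega^F$ and $\Omega^W$, Theorem 3 gives sufficient conditions for the loss of power but not the exact boundary.

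# Supplementary material

## A Proofs

Constants $C$ do not depend on $n$. We write $\nu=\nu_n$, $L=\lfloor n/K\rfloor$, $x(I)=\sum_{t\in I}x_t$ and
$$m=\Big\lceil\frac{\log n}{\log(1/\varrho)}\Big\rceil,\qquad\omega_n=K\|\delta\|^2+\frac Kn\tau\log^3n .$$
Then $\varrho^m\le1/n$, $m^3=o(K)$ and $\omega_n=o(A_n+\nu)$.

Both statistics have the form $\Omega_n=\Omega(\hat q)$, where $\Omega(x)=n^{-1}\|\sum_t\psi_t\otimes x_t\|^2$. For the AMOC statistic, $\psi_t\in\mathbb R^n$ has the entries $n^{-1/2}(1_{\{t\le k\}}-k/n)$, $k=1,\dots,n$. For the epidemic statistic this vector is centered. In both cases $\sum_t\psi_t=0$, $|\psi_t|\le1$ and $\langle\psi_t,\psi_s\rangle=w(t/n,s/n)+O(1/n)$, where
$$w(x,y)=\tfrac13-\max(x,y)+\tfrac{x^2+y^2}2,\qquad\text{resp.}\qquad w(x,y)=\tfrac1{12}-\tfrac12|x-y|\,(1-|x-y|).$$
The $k$-th cumulant of $\mathcal C_l$ is $2^{k-1}(k-1)!\operatorname{tr}w^k$, with $w$ viewed as an integral operator. Let $\tau(x)$ equal $\tau_1$ for $x\le\theta$ and $\tau_2$ otherwise. Direct integration gives
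$$b_n=\int_0^1w(x,x)\tau(x)\,dx-w_1\tau(1-\kappa/K).\tag{A.1}$$

### A.1 Preliminaries

**Lemma 1.** We have $\hat q_t=c_1+\delta1_{\{t>\theta n\}}+Z_t+J_t$, where $Z_t$ is centered, depends only on $\varepsilon_{t-m+1},\dots,\varepsilon_t$ and is stationary within each regime. For all $x_t\in\mathcal H$ and all arcs $I$,
$$\Big\|\sum_t\langle Z_t,x_t\rangle\Big\|_8^2\le C\sum_t\langle\Sigma x_t,x_t\rangle,\qquad\operatorname E\|J(I)\|^2\le C\tau|I|/n.\tag{A.2}$$
For an interval $I$ of length $k\ge m$ in regime $a$,
$$\frac1k\operatorname E\langle Z(I),x\rangle^2=\langle\Sigma_ax,x\rangle-\frac1k\sum_h|h|\langle\Gamma_a(h)x,x\rangle+O(n^{-1})\langle\Sigma x,x\rangle,\tag{A.3}$$
and the sum over $h$ is $O(\langle\Sigma x,x\rangle)$. If $t$ is more than $m$ away from the ends of its regime $a$, then $\sum_s\operatorname E\langle Z_t,Z_s\rangle=\tau_a+O(\tau/n)$.

*Proof.* Write $Q_t=Q_t^{(a)}$ for $t$ in regime $a$, and let $\mathcal F_s=\sigma(\varepsilon_s,\varepsilon_{s+1},\dots)$. Put
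$$d_{t,j}=\operatorname E[Q_t|\mathcal F_{t-j}]-\operatorname E[Q_t|\mathcal F_{t-j+1}],\qquad Z_t=\sum_{0\le j<m}d_{t,j}.$$
Each $d_{t,j}$ is a conditional expectation of the coupled difference in Assumption 1, so $\|\langle d_{t,j},x\rangle\|_8\le C_0\varrho^j\langle\Sigma x,x\rangle^{1/2}$. For fixed $j$, these are reverse martingale differences in $t$. Burkholder's inequality and summation over $j$ give the first bound in (A.2). They give the same bound with an extra factor $n^{-2}$ for $Q_t-Z_t$.

The Hilbert space version of this argument gives $\|\sum z_tY_t\|_4\le C\tau^{1/4}|z|$ for $z\in\mathbb R^n$. The difference $Y_t-\hat Y_t$ is a finite sum of terms $\phi(t)\,n^{-1}\sum_s\phi(s)Y_s$ with uniformly bounded orthogonal polynomials $\phi$. By Hölder's inequality, $\sum_{t\in I}(\hat q_t-Y_t\otimes Y_t)$ has $L^2$-norm at most $C\sqrt\tau\,(\sqrt{|I|/n}+|I|/n)$. This proves the bound for $J$.

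Coupling also gives $|\langle\Gamma_a(h)x,x\rangle|\le C\varrho^{|h|}\langle\Sigma x,x\rangle$. This yields (A.3) for $Q$ and hence for $Z$. For the last claim, sum (A.3) over a basis and let $k\to\infty$ in the stationary sequence. ∎

By Minkowski's inequality, (A.2) implies for every bounded operator $M\succeq0$ that
$$\big\|\langle MZ(I),Z(I)\rangle\big\|_4\le C|I|\operatorname{tr}(M\Sigma).\tag{A.4}$$

**Lemma 2.** For every real matrix $(M_{ts})$,
$$\operatorname{Var}\sum_{t,s}M_{ts}\langle Z_t,Z_s\rangle\le C\sigma^2\sum_{t,s}M_{ts}^2+Cm^2\tau^2\sum_{|t-s|\le3m}M_{ts}^2 .$$

*Proof.* We may take $M$ symmetric. By (A.2), the covariance $\mathbf C$ of $(Z_1,\dots,Z_n)$ satisfies $\mathbf C\preceq C\,\mathrm{Id}\otimes\Sigma$. For a Gaussian vector with this covariance the variance equals $2\|\mathbf C^{1/2}(M\otimes\mathrm{Id})\mathbf C^{1/2}\|_{HS}^2$, which is bounded by the first term. The actual variance differs from it by
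$$\sum_{t,s,t',s'}M_{ts}M_{t's'}\sum_{i,j}\operatorname{cum}(Z_t^i,Z_s^i,Z_{t'}^j,Z_{s'}^j),$$
where superscripts denote coordinates in a fixed basis. The inner sum is $O(\tau^2)$ by (A.4). It vanishes unless the four times lie within $3m$ of each other. Now use $2|M_{ts}M_{t's'}|\le M_{ts}^2+M_{t's'}^2$. ∎

For $i,j\le L$, let $W_{ij}=\frac Kn\langle\psi_{iK},\psi_{jK}\rangle1_{\{i\ne j\}}$ and $H(\xi)=\sum_{i,j}W_{ij}\langle\xi_i,\xi_j\rangle$.

**Lemma 3.** Let $\xi_1,\dots,\xi_L$ be i.i.d. and centered with covariance $V_0$. Suppose that, for some $0\le u_n\le\nu$,
$$\|V_0-\Sigma\|_{op}=o(\nu),\qquad\|V_0\|_{HS}^2=\sigma^2+u_n^2+o(\nu^2),$$
$$\ell_n:=L^{-1}\operatorname E\langle V_0\xi_1,\xi_1\rangle^2+L^{-2}\operatorname E\langle\xi_1,\xi_2\rangle^4=o(\nu^4).$$
Then the Lévy distance between the laws of $H(\xi)/\nu$ and $(\mathcal W_n-w_1\tau+\sqrt{w_2}\,u_nG)/\nu$ tends to zero.

*Proof.* Replace the $\xi_i$ one at a time by Gaussian vectors with covariance $V_0$. At step $i$, the form depends on $\xi_i$ only through $2\langle\xi_i,y_i\rangle$, where $y_i$ is the $W_{ij}$-weighted sum of the other variables. Since $|W_{ij}|\le1/L$, conditioning on $\xi_i$ gives
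$$\operatorname E\langle\xi_i,y_i\rangle^2\le C\nu^2/L,\qquad\operatorname E\langle\xi_i,y_i\rangle^4\le3\ell_n/L .$$
Hence $\operatorname E|\langle\xi_i,y_i\rangle|^3\le C\nu\sqrt{\ell_n}/L$. Conditioning on $y_i$ shows that the Gaussian replacement obeys the same bound up to a constant. By Taylor's formula, the characteristic function of $H/\nu$ at $z$ changes in total by at most $C|z|^3\sqrt{\ell_n}/\nu^2\to0$.

The Gaussian form is centered, with cumulants $2^{k-1}(k-1)!\operatorname{tr}W^k\operatorname{tr}V_0^k$ for $k\geq2$. The step kernel with values $LW_{ij}$ converges to $w$ in $L^2$, so $\operatorname{tr}W^k\to\operatorname{tr}w^k$. For $k\ge3$, telescoping gives
$$|\operatorname{tr}V_0^k-\operatorname{tr}\Sigma^k|\le k\|V_0-\Sigma\|_{op}(C\nu)^{k-1}=o(\nu^k).$$
For $k=2$ the excess $u_n^2$ is matched by the term in $G$. Thus the $k$-th cumulants of the two normalized variables differ by $o(1)$ and are bounded by $k!\,C^k$. Their subsequential limits are determined by their moments and therefore coincide. ∎

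### A.2 The test statistic

**Lemma 4.** We have
$$\Omega_n=A_n+\int_0^1w(x,x)\tau(x)\,dx+O_P\big(\sigma+\sqrt{A_n\sigma}\big)+o_P(A_n+\nu).$$
Under $H_0$, the first assertion of Theorem 1 a) holds.

*Proof.* Insert the decomposition of Lemma 1. The deterministic part contributes $A_n(1+O(1/n))$. By (A.2), its cross term with $Z$ is centered with variance at most $Cn\langle\Sigma\delta,\delta\rangle\le CA_n\sigma$. Lemmas 1 and 2 give
$$\operatorname E\Omega(Z)=\int w(x,x)\tau(x)\,dx+O(m^2\tau/n),\qquad\operatorname{Var}\Omega(Z)\le C\sigma^2+Cm^3\tau^2/n,$$
and $m^3\tau^2/n=o(\nu^2)$. Finally, $\operatorname E\Omega(J)\le C\tau/n$. By the Cauchy–Schwarz inequality, the terms involving $J$ are $O_P((A_n+\tau)/\sqrt n)=o_P(A_n+\nu)$.

Under $H_0$, the variables $\xi_j=K^{-1/2}\sum_{l=1}^{K-m}Z_{(j-1)K+l}$ are i.i.d. The quadratic form $\Omega(Z)-H(\xi)$ has coefficients $M_{ts}=O(1/n)$ with $\sum M_{ts}^2=O(m/K+K/n)$. By Lemma 2 its variance is $o(\nu^2)$, so $\Omega_n=w_1\tau+H(\xi)+o_P(\nu)$.

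Note that $-\Sigma\preceq M\preceq\Sigma$ implies $\|M\|_{HS}\le\sigma$. Hence (A.3) gives $\|V_0-\Sigma\|_{HS}=o(\sigma)$. Moreover, $\ell_n\le C\sigma^4/L$ by (A.2) and (A.4). Lemma 3 applies with $u_n=0$. ∎

### A.3 The bootstrap statistic

With indices taken modulo $n$, let $T_u=K^{-1/2}\sum_{l=1}^KZ_{u+l}$ and $\hat V=n^{-1}\sum_uT_u\otimes T_u$.

**Lemma 5.** We have
$$\operatorname{tr}\hat V=\tau(1-\kappa/K)+o_P(\nu),\qquad\|\hat V\|_{HS}=O_P(\nu),\qquad\|\hat V-\Sigma\|_{op}=o_P(\nu).$$
If $\tau_2/\tau_1\to1$, then also
$$\|\hat V\|_{HS}^2=\sigma^2+\frac{2K}{3n}\tau^2+o_P(\nu^2),\qquad\frac K{n^2}\sum_u(\|T_u\|^2-\tau)^2=o_P(\nu^2).\tag{A.5}$$

*Proof.* Call $u,v$ *near* if their circular distance is less than $2K$, and *far* otherwise. Far blocks depend on disjoint sets of innovations. By (A.4), and by conditioning on $T_v$ for far pairs,
$$\|\langle T_u,T_v\rangle\|_4\le C\tau\ \text{ for near pairs},\qquad\|\langle T_u,T_v\rangle\|_4\le C\sigma\ \text{ for far pairs}.\tag{A.6}$$
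As $\|\hat V\|_{HS}^2=n^{-2}\sum_{u,v}\langle T_u,T_v\rangle^2$, this gives $\|\hat V\|_{HS}=O_P(\nu)$. By Lemma 2,
$$\operatorname{Var}\langle T_u,T_v\rangle\le C\sigma^2+Cm^3\tau^2/K.\tag{A.7}$$
Hence $\operatorname{Var}\operatorname{tr}\hat V\le C(K\sigma^2+m^3\tau^2)/n=o(\nu^2)$.

All but $O(K)$ blocks are intervals within one regime, and always $V_u:=\operatorname ET_u\otimes T_u\preceq C\Sigma$. So (A.3) gives, for $V=\operatorname E\hat V$,
$$\operatorname{tr}V=\tau(1-\kappa/K)+O(\tau K/n),\qquad\|V-\Sigma\|_{HS}=o(\sigma).$$
This proves the claim on the trace.

For the operator norm, split the indices into at most $4K$ classes of mutually far indices, each of size at most $L$. The operators $M_u=T_u\otimes T_u-V_u$ satisfy $\operatorname E\operatorname{tr}M_u^4\le C\tau^4$ and $\operatorname EM_u^2\preceq\operatorname E\|T_u\|^2T_u\otimes T_u\preceq C\tau\Sigma$. Within a class they are independent and centered. Using $\operatorname{tr}(M_uM_v)^2\le\operatorname{tr}M_u^2M_v^2$, we get
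$$\operatorname E\operatorname{tr}\Big(\sum_uM_u\Big)^4\le\sum_u\operatorname E\operatorname{tr}M_u^4+3\sum_{u\ne v}\operatorname{tr}(\operatorname EM_u^2\operatorname EM_v^2)\le C(L\tau^4+L^2\tau^2\sigma^2).$$
The triangle inequality over the classes yields $\operatorname E\|\hat V-V\|_{op}^4\le C\nu^4/L$.

It remains to show (A.5). The far pairs contribute to $\|\hat V\|_{HS}^2$ a term with mean $\|V\|_{HS}^2+O(\sigma^2K/n)$ and, by (A.6), variance $O(\sigma^4K/n)$. For all but $O(K^2)$ near pairs, Lemma 1 gives $\operatorname E\langle T_u,T_v\rangle=\tau(1-|u-v|/K)_++o(\tau)$ uniformly. By (A.6) and (A.7), the near pairs contribute
$$\frac{\tau^2}n\sum_{|h|<K}\Big(1-\frac{|h|}K\Big)^2+O_P\Big(\frac Kn\tau\sigma\Big)+o_P\Big(\frac Kn\tau^2\Big)=\frac{2K}{3n}\tau^2+o_P(\nu^2).$$
The same bounds with $u=v$ give the second part of (A.5). ∎

Next we control the componentwise correction, uniformly in the basis. Put $\Lambda_k(x)=n^{-1}\sum_u\|\sum_{l=1}^kx_{u+l}\|^2$ and $R=Z+J$.

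**Lemma 6.** The sequence $g=\tilde q-R$ satisfies $\operatorname E\Lambda_k(g)\le Ck\omega_n$ for $k\le K$. Moreover,
$$\Lambda_K(\tilde q)/K=\operatorname{tr}\hat V+O_P(\omega_n+\tau/\sqrt n).$$

*Proof.* For a real sequence $x$, let $N(x)$ be the maximum of $|x(I)|/\sqrt{|I|}$ over all admissible arcs. Let $R^i_t=\langle R_t,e_i\rangle$ be the coordinates in the random basis. We claim that for every shift $l$,
$$\operatorname E\sum_iN(R^i_{\cdot+l})^2\le C\tau\log^3n.\tag{A.8}$$

If $2^{p-1}<k\le2^p$, then $\{1,\dots,k\}$ is a disjoint union of at most $p+1$ dyadic intervals. Therefore
$$x(\{1,\dots,k\})^2/k\le2^{1-p}(p+1)\sum_Ix(I)^2,$$
where $I$ runs over the dyadic intervals in $\{1,\dots,\min(2^p,n)\}$. Their total length is at most $(p+1)2^p$. Sum this bound over $p\le\lceil\log_2n\rceil$ and over $i$. Parseval's identity removes the basis, and $\operatorname E\|R(I)\|^2\le C\tau|I|$ holds for all arcs. This settles initial segments. Final segments are symmetric, and an arc of length at least $\epsilon n$ is a signed sum of at most three initial segments. Hence (A.8) holds.

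Each coordinate $g^i$ is a sum of at most three terms $\beta1_I$, where $I$ is admissible and
$$|\beta|\sqrt{|I|}\le a_i:=\sqrt n\,|\langle\delta,e_i\rangle|+N(R^i).$$
One of these terms is the true change, and the others are the subtracted means. It follows that
$$\sum_t\|g_t\|^2\le9\sum_ia_i^2,\qquad\Big|\sum_t\langle g_t,R_{t+l}\rangle\Big|\le3\sum_ia_iN(R^i_{\cdot+l}).$$
By (A.8), both expressions have expectation at most $Cn\omega_n/K$. The first claim follows from $\Lambda_k(g)\le k^2n^{-1}\sum_t\|g_t\|^2$. Furthermore,
$$\Lambda_K(\tilde q)-\Lambda_K(R)=\Lambda_K(g)+\frac2n\sum_{l,l'=1}^K\sum_t\langle g_t,R_{t+l-l'}\rangle=O_P(K\omega_n).$$
Finally, $\Lambda_K(R)-\Lambda_K(Z)=O_P(K\tau/\sqrt n)$ by (A.2), and $\Lambda_K(Z)=K\operatorname{tr}\hat V$. ∎

**Lemma 7.** We have
$$\operatorname E^*\Omega_n^*=w_1\tau(1-\kappa/K)+o_P(A_n+\nu),\qquad\operatorname E^*|\Omega_n^*-\operatorname E^*\Omega_n^*|=O_P(\nu+\omega_n).$$
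If $\tau_2/\tau_1\to1$ and $A_n=O(\nu)$, then
$$\sup_x\big|P^*(\Omega_n^*\le x)-P(\mathcal W_n-w_1\kappa\tau/K+s_nG\le x)\big|\overset P\to0.\tag{A.9}$$

*Proof.* Write $\Omega_n^*=\|\sum_{j=1}^{L+1}\zeta_j\|^2$, where $\zeta_j$ is the sum of $n^{-1/2}\psi_t\otimes q_t^*$ over the $j$-th block. The last block is incomplete or empty. Given the data, the $\zeta_j$ are independent. They are centered because the residuals sum to zero.

*The mean.* Let $x_1,\dots,x_K$ be the partial sums of $q^*$ within block $j\le L$, and put $\chi_t=\psi_t-\psi_{t+1}$. Summation by parts gives
$$\sqrt n\,\zeta_j=\psi_{jK}\otimes x_K+\sum_{k<K}\chi_{(j-1)K+k}\otimes x_k.\tag{A.10}$$
The vector $\chi_t$ is $n^{-1/2}$ times the $t$-th unit vector, centered in the epidemic case. Hence $|\langle\chi_t,\psi_s\rangle|\le2/n$ and $\|\sum\chi_t\otimes y_t\|^2\le n^{-1}\sum\|y_t\|^2$.

By Lemma 6, $\operatorname E^*\|x_k\|^2=\Lambda_k(\tilde q)$ has expectation at most $Ck(\tau+\omega_n)$. So the second term in (A.10), its cross term with the first, and the incomplete block together contribute $O_P((\tau+\omega_n)K/n)=O_P(\omega_n)$ to $\sum_j\operatorname E^*\|\zeta_j\|^2$. Since $\frac Kn\sum_j|\psi_{jK}|^2=w_1+O(K/n)$, we obtain $\operatorname E^*\Omega_n^*=w_1\Lambda_K(\tilde q)/K+O_P(\omega_n)$. Now apply Lemmas 5 and 6.

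*The fluctuations.* Let $\bar T=n^{-1}\sum_uT_u$, so that $\|\bar T\|^2=O_P(\tau K/n)$. Put $\xi_j^*=T_{U_j}-\bar T$ and
$$\zeta_j^0=\sqrt{K/n}\;\psi_{jK}\otimes\xi_j^*\quad(j\le L),\qquad\zeta^0_{L+1}=0,\qquad\zeta_j'=\zeta_j-\zeta_j^0 .$$
These variables are conditionally centered. By (A.10), (A.2) and Lemma 6, $\Delta:=\sum_j\operatorname E^*\|\zeta_j'\|^2=O_P(\omega_n)$.

Terms belonging to different unordered pairs of blocks are orthogonal, and the covariance of $\zeta_i^0$ has norm at most $\frac Kn\|\hat V\|_{op}$. Thus
$$\operatorname E^*\Big(\sum_{i\ne j}\langle\zeta_i^0,\zeta_j'\rangle\Big)^2\le2\sum_{i\ne j}\operatorname E^*\langle\zeta_i^0,\zeta_j'\rangle^2\le2\|\hat V\|_{op}\Delta=O_P(\nu\omega_n).$$
By (A.4), $\sum_j\operatorname E^*\|\zeta_j^0\|^4=O_P(\tau^2K/n)=O_P(\nu^2)$. By symmetrization, the mean absolute deviation of $\sum_j\langle\zeta_j^0,\zeta_j'\rangle$ is therefore at most
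$$2\operatorname E^*\Big(\sum_j\langle\zeta_j^0,\zeta_j'\rangle^2\Big)^{1/2}\le2\Big(\sum_j\operatorname E^*\|\zeta_j^0\|^4\Big)^{1/4}\Delta^{1/2}=O_P(\sqrt{\nu\omega_n}).$$
Consequently, up to a remainder with conditional $L^1$-norm $O_P(\omega_n+\sqrt{\nu\omega_n})$,
$$\Omega_n^*-\operatorname E^*\Omega_n^*=H(\xi^*)+\sum_j\big(\|\zeta_j^0\|^2-\operatorname E^*\|\zeta_j^0\|^2\big).\tag{A.11}$$
Both terms have conditional variance $O_P(\nu^2)$, the first because $\operatorname E^*H(\xi^*)^2\le2\|\hat V\|_{HS}^2$. This proves the second claim.

*The distribution.* Under the additional assumptions, $\omega_n=o(\nu)$. By (A.5) and the bound on $\bar T$, the last sum in (A.11) has conditional variance $o_P(\nu^2)$.

We apply Lemma 3 conditionally, along almost surely convergent subsequences, with $V_0=\hat V-\bar T\otimes\bar T$ and $u_n^2=2K\tau^2/(3n)$. Its first two conditions follow from Lemma 5. By (A.6),
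$$\|\langle\hat VT_u,T_u\rangle\|_2\le C\nu^2,\qquad n^{-2}\sum_{u,v}\operatorname E\langle T_u,T_v\rangle^4\le C(\sigma^4+\tau^4/L)\le CL\nu^4 .$$
By Jensen's inequality, centering at $\bar T$ costs only a constant factor. Hence $\ell_n=O_P(\nu^4/L)$.

It remains to pass from the Lévy to the uniform distance. Let $\pi_1\ge\pi_2\ge\dots$ be the positive eigenvalues of $w$. The characteristic function of $\mathcal W_n+s_nG$ has modulus
$$e^{-s_n^2z^2/2}\prod_{k,l}(1+4z^2\pi_k^2\sigma_l^2)^{-1/4}\le\frac{e^{-s_n^2z^2/2}}{1+4z^2\pi_4^2\sigma^2}\le\frac1{1+z^2\nu^2/C}.$$
So $(\mathcal W_n+s_nG)/\nu$ has a uniformly bounded density, and (A.9) follows. ∎

### A.4 Proofs of the theorems

*Proof of Theorem 1.* Part a) is contained in Lemmas 4 and 7.

For b), pass to a subsequence along which $s_n/\nu\to s$, $b_n/\nu\to b\in[-\infty,\infty]$, and $(\mathcal W_n-w_1\tau)/\nu$ converges in law to some $\mathcal X$, which has finite variance. If $b$ is infinite, $\hat p_n$ tends to $0$ or $1$. Otherwise a) shows that $\hat p_n\to1-F(\mathcal X)$ in law, where $F$ is the distribution function of $\mathcal X-b+sG$. It is continuous by the density bound above.

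The limit is therefore uniform if and only if $\mathcal X$ has distribution function $F$. Comparing means and variances, this is equivalent to $b=s=0$. Now $s_n/\nu\to0$ means $\mathfrak d_nK/n\to0$, and in that case $b_n/\nu=(1+o(1))\,w_1\kappa\sqrt{\mathfrak d_n}/K$.

In c) we have $\sigma=o(s_n)$ and $s_n\asymp\nu$. So $\Omega_n$ and $\mathcal W_n$ both equal $w_1\tau+o_P(s_n)$, and a) gives $\hat p_n=\Phi(-b_n/s_n)+o_P(1)$. Finally, $b_n/s_n=\kappa\,\big(3w_1^2n/(2w_2K^3)\big)^{1/2}$. ∎

*Proof of Theorem 2.* By Lemma 7 and Markov's inequality,
$$\Omega_{n,\alpha}^*=w_1\tau(1-\kappa/K)+O_P(\nu)+o_P(A_n).$$
Subtract this from the expansion in Lemma 4 and use (A.1). The two implications follow from $M\sqrt{A_n\nu}\le\iota A_n/2+M^2\nu/(2\iota)$ for $M>0$, since $\alpha$ is arbitrary.

In b) we again have $\sigma=o(s_n)$. Lemma 4 gives $\Omega_n=A_n+\int w(x,x)\tau(x)\,dx+o_P(s_n)$, and the claim follows from (A.9) and (A.1). ∎

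*Proof of Theorem 3.* In all cases $r/n\to\infty$; in a) this follows from $r\ge\operatorname{tr}c/\lambda_1$. Hence $A_n+\nu=o(\tau)$. By Parseval's identity, $2\Omega^F=\Omega_n+\sum_l\Omega_{ll}$, and likewise in the bootstrap. Lemmas 4 and 7 give
$$2\Omega^F=\frac\tau6+\frac{\theta(1-\theta)}6(2\theta-1)(\tau_2-\tau_1)+\sum_l\Omega_{ll}+o_P(\tau),\qquad2\Omega^{F*}\ge\frac\tau6+o_P(\tau).\tag{A.12}$$
For bootstrap quantities, $o_P$ refers to the joint law of the data and the resampling. Let $\hat\lambda_l=n^{-1}\sum_t\hat\eta_{tl}^2$.

a) Every $\sqrt{n\hat\lambda_l}$ is bounded by the supremum of the four-linear Gaussian form $\sum_tz_t\langle Y_t,x_1\otimes x_2\otimes x_3\rangle$ over unit vectors $z,x_1,x_2,x_3$. Each value of the form has variance at most $C\lambda_1$. The supremum is at most twice the maximum over a product of $1/8$-nets, which has at most $17^{n+p_1+p_2+p_3}$ points. Hence $\max_l\hat\lambda_l=O_P(\lambda_1)$. Since $\Omega_{ll}\le n\hat\lambda_l^2$, we get $\sum_l\Omega_{ll}=O_P(n\lambda_1\operatorname{tr}c)=o_P(\tau)$. The claim follows from (A.12).

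b) Let $k_0=\lfloor\theta n\rfloor$. Write $S_k=h_kS_{k_0}+S_k^\circ$ with $h_k=\min\{k/k_0,(n-k)/(n-k_0)\}$. Then $\sqrt nS_k^\circ$ is the partial sum of the $\hat q_t$ centered within each regime, and $n^{-1}\sum_kh_k^2\to1/3$. As in Lemma 4,
$$\|S_{k_0}\|^2=\theta(1-\theta)\big((1-\theta)\tau_1+\theta\tau_2\big)+o_P(\tau).$$

Apply to the $n_a$ time points of each regime an independent uniformly distributed orthogonal transformation that fixes the constant vector. This preserves the law of the data and leaves $\overline X_n$, $\hat c_n$ and the basis unchanged. Given the original data, the $l$-th score vector in regime $a$ then has the form
$$\alpha_{al}\mathbf 1+\beta_{al}\sqrt{n_a}\,\Theta_{al},\qquad\sum_a\frac{n_a}n(\alpha_{al}^2+\beta_{al}^2)=\hat\lambda_l,\tag{A.13}$$
where $\Theta_{al}$ is uniform on the unit sphere of $\mathbf 1^\perp$. Its entries are exchangeable with fourth moments at most $C\hat\lambda_l^2$. Exchangeable variables centered at their average are nonpositively correlated. So $\langle S_k^\circ,\hat v_l\otimes\hat v_l\rangle^2$ has conditional mean at most $C\hat\lambda_l^2$. Moreover,
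$$\sum_l\hat\lambda_l^2=\|\hat c_n\|^2=O_P(\|c\|^2+\tau/n)=O_P(\tau/n).$$
Bessel's inequality now gives $\sum_l\Omega_{ll}\le\frac13\|S_{k_0}\|^2+o_P(\tau)$. Inserting this into (A.12),
$$2\Omega^F\le\frac\tau6+\frac{\theta(1-\theta)}6\big[(3-4\theta)\tau_1-(1-4\theta)\tau_2\big]+o_P(\tau).$$
As $\tau_2=\gamma^2\tau_1$, the bracket is a fixed negative multiple of $\tau$, and the claim follows.

c) For $n$ i.i.d. centered Gaussian elements with covariance $c'$, the expected operator norm of the sample covariance is at most $C(\|c'\|_{op}+n^{-1}\operatorname{tr}c')$; see [7]. Apply this in each regime to the data projected off the first eigenfunction of $c$. The min-max principle gives $\hat\lambda_2=O_P(\lambda_2+n^{-1}\operatorname{tr}c)$. Also $\hat\lambda_1\ge\lambda_1/2$ with probability tending to one.

In (A.13) we have $\alpha_{a1}^2=O_P(n^{-1}\operatorname{tr}c)=o_P(\hat\lambda_1)$. So, with probability tending to one, $\beta_{a1}^2\ge\hat\lambda_1/2$ in one of the regimes. On each half of that regime, the empirical variance of $\hat\eta_{t1}^2$ is $(2+o_P(1))\beta_{a1}^4$. At least one half is not cut by the estimated change point. Hence $\hat s^2\ge\hat\lambda_1^2/C$ with probability tending to one.

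At most $n$ score vectors are nonzero. By (A.13) and a union bound, $\max_t\hat\eta_{tl}^2\le C\hat\lambda_l\log n$ for all $l$ with probability tending to one. On this event, for every bootstrap sample and every $(l,l')\ne(1,1)$,
$$D^*_{ll'}\le16K\max_t\hat\eta_{tl}^2\hat\eta_{tl'}^2\le CK\hat\lambda_1\hat\lambda_2\log^2n=o_P(\hat s^2).$$
For the remaining pair, $\operatorname E^*\Omega_{11}^*\le CK\max_t\hat\eta_{t1}^4=O_P(Kn^{-1}\tau\log^2n)=o_P(\tau)$. Therefore
$$2\hat s^2\Omega^{W*}\ge(1-o_P(1))\,(2\Omega^{F*}-2\Omega^*_{11})\ge\frac\tau6+o_P(\tau).$$
On the other hand $\hat s^2\Omega^W\le\Omega^F$, so the bound from b) completes the proof. ∎
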